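# On the split rank of capacitated network design cut–set polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk showed that one round of mixed–integer rounding inequalities describes the directed cut–set polyhedron with a single commodity and a single facility. We ask whether finitely many rounds suffice with more facilities or more commodities. For one commodity and two facilities with coprime integer capacities we give an exact answer for large supplies. The split rank is finite for all cuts and all sufficiently large supplies if and only if the Euclidean algorithm on the capacities ends within three divisions and the capacities are not one of the pairs $(5,7),(7,9),(9,11),\dots$. For every other pair, a cut with three arcs has infinite split rank for infinitely many supplies, although cuts without inflow arcs always have finite rank. For a single facility we construct a cut–set polyhedron with 28 commodities and infinite split rank. For each $k$, a version with more commodities is not reached by finitely many rounds of $k$–branch split cuts.

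**Key words.** network design – mixed–integer rounding – split rank – lattice width

## 1. Introduction

In capacitated network design one buys integer numbers of facilities, such as cables or vehicles, for the arcs of a network so that given demands can be routed. Many of the cutting planes used for this problem come from a single cut of the network. Let $A^+$ and $A^-$ be the outflow and inflow arcs of the cut, and $A=A^+\cup A^-$. Let $b^k$ be the supply of commodity $k\in K$ across the cut and $c^t>0$ the capacity of facility $t\in T$. All data are rational. Let $P$ be the set of $(x,f)\ge 0$ satisfying

$$f^k(A^+)-f^k(A^-)=b^k\quad(k\in K),\qquad \sum_{k\in K}f^k_a\le\sum_{t\in T}c^tx^t_a\quad(a\in A). \tag{1}$$

The *cut–set polyhedron* $\mathcal F$ is the convex hull of the points of $P$ with $x$ integer. As in [2], we write $\mathcal F_{SM}$ if there is a single commodity, $\mathcal F_{MS}$ if there is a single facility, and $\mathcal F_{SS}$ if both hold.

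A *split cut* for a polyhedron is an inequality valid for both of its parts $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$, where $(\pi,\pi_0)$ is integer. Adding all split cuts is equivalent to adding all mixed–integer rounding (MIR) inequalities [17]. The *split rank* of $\mathcal F$ is the number of such rounds needed to obtain $\mathcal F$ from $P$. The flows are treated as continuous throughout.

### Earlier work

Inequalities from network cuts were developed by Magnanti and Mirchandani [16], Bienstock and Günlük [5], and Chopra et al. [7]. Atamtürk [2] proves that cut–set inequalities complete the description of $\mathcal F_{SS}$, which therefore has split rank at most one. He also gives facets for arbitrary capacities and several commodities. These and many later inequalities are obtained by MIR; see Raack et al. [18] and the survey of Atamtürk and Günlük [3]. Complete descriptions are known for the related continuous knapsack sets with two integer variables [1] or with divisible capacities [21].

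For general mixed–integer sets, Cook et al. [9] give an example of infinite split rank. Dey and Louveaux [13] and Basu et al. [4] characterize the intersection cuts of infinite rank, and Del Pia [12] gives a geometric criterion for arbitrary valid inequalities. Li and Richard [15] and Dash and Günlük [10] construct sets that also resist $k$–branch split cuts, which combine $k$ split disjunctions. These criteria do not say which network data produce the obstruction, and the sets in these examples are not network models.

### Our contributions & outline

We ask *whether repeated rounding always arrives at the cut–set polyhedron*. The $\mathcal{NP}$–hardness noted in [2] does not decide this, since every pure integer program has finite rank. We are not aware of earlier work on the question.

The answer is negative in both directions in which $\mathcal F_{SS}$ is generalized in [2]. Hence no family of inequalities derived from (1) by finitely many MIR steps describes all cut–set polyhedra.

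Sect. 2 contains the geometric tools. In Sect. 3 we determine exactly which pairs of capacities give finite split rank for a single commodity, all cuts, and all large supplies. We also show that with two facilities and one commodity infinite rank requires an inflow arc. In Sect. 4 we show that with many commodities it occurs for a single facility and no inflow arcs, and that no fixed number of simultaneous disjunctions removes it.

## 2. Split rank and lattice width

The *width* $w(L)$ of a polyhedron $L$ is the least value of $\sup_L\pi x-\inf_L\pi x$ over integer forms $\pi x$ that are not constant on $L$. A point has infinite width. We call a lattice polytope *wide* if its width is at least two. We use the following facts.

* If a lattice polytope has a lattice point in its relative interior, every integer form with range at most one on it is constant on it.
* A wide lattice polygon without such a point is unimodularly equivalent to the *double triangle* $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$ [19].
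* (Howe, see [20].) A three–dimensional lattice polytope whose lattice points are all vertices has width one.
* (Flatness theorem, see [14].) There are constants $\omega_k$, with $\omega_1=1$, such that a polytope of dimension at most $k$ and width at least $\omega_k$ contains an integer point, provided its affine hull is spanned by integer points.

By the second fact, a wide polygon has at least four lattice points. It also has the following property, witnessed by an interior lattice point or by the midpoint of an edge:

(W) *If two affine functions are nonnegative and not identically zero on a wide polygon, both are positive at one of its lattice points.*

For a convex set $Q$ and an integer matrix $\Pi$ with $k$ rows, let $Q^\Pi=\operatorname{conv}\{(x,f)\in Q:\Pi x\in\mathbb Z^k\}$. The *$k$–closure* of $Q$ is the intersection of all these sets [11]. It satisfies all $k$–branch split cuts for $Q$. The next lemma adapts the arguments of [9, 4].

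**Lemma 1.** *Let $\mathcal E$ be an affine subspace and consider an inequality valid for $\mathcal F\cap\mathcal E$. Let $z^0,\dots,z^n$ be mixed–integer points of $P\cap\mathcal E$ at which it is tight, and let $\Delta$ be the convex hull of their $x$–parts. Suppose that some point of $P\cap\mathcal E$ with $x\in\Delta$ violates the inequality. If $w(\Delta)\ge2\omega_k$, then no finite number of $k$–closures of $P$ gives $\mathcal F$. In particular, if $\Delta$ is wide, the split rank is infinite.*

*Proof.* Let $Z=\operatorname{conv}\{z^i\}$, $\theta=1/(n+1)$, and $\bar z=\theta\sum_i z^i$. Write the violating point as $z+\rho$, where $z\in Z$ and $\rho$ has zero $x$–part. For every $z\in Z$ we have $\bar z\in\theta z+(1-\theta)Z$. So a convex set containing $Z$ and $z+\varepsilon\rho$ contains $\bar z+\theta\varepsilon\rho$. In particular $\bar z+\theta\rho\in P$.

Let $Q$ contain $Z$ and $\bar z+\varepsilon\rho$, and fix $\Pi$. The flatness theorem, applied to the image of $(\bar z+Z)/2$ under $\Pi x$, gives a point $z\in(\bar z+Z)/2$ with $\Pi x$ integer. Then $z+\frac\varepsilon2\rho$ lies in $Q$ and hence in $Q^\Pi$. Since $Z\subseteq Q^\Pi$, we get $\bar z+\frac{\theta\varepsilon}2\rho\in Q^\Pi$. This point does not depend on $\Pi$. Thus every iterated closure contains $\bar z+\varepsilon\rho$ for some $\varepsilon>0$. Such a point lies in $\mathcal E$ and violates the inequality. □

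For the converse direction, consider any rational mixed–integer minimization problem with integer variables $y$ and finite optimal value $\gamma$. Let $h(y)$ be its value when $y$ is fixed at a real vector, and let $L$ be the convex hull of the optimal integer vectors. By convexity $h\le\gamma$ on $L$, so all integer points of $L$ are optimal. We call the problem *regular* if $h=\gamma$ on $L$ or $w(L)=1$.

**Lemma 2.** *If every rational linear objective with a finite minimum over $\mathcal F$ gives a regular problem, then $\mathcal F$ has finite split rank.*

*Proof.* We use Del Pia's criterion [12]; see also [8, Sect. 7]. Let $L$ be the $x$–projection of the face of $\mathcal F$ induced by a valid inequality. The inequality has infinite split rank only if some face $M$ of $L$ has both of the following properties: $M$ contains the $x$–part of a point of $P$ violating the inequality, and the relative interior of $M$ lies in no open split $\pi_0<\pi x<\pi_0+1$.

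Take an inequality $dx+ef\ge\gamma$ in a finite description of $\mathcal F$. A small perturbation of $d$ that exposes $M$ makes $M$ the projection of the optimal face, and changes the objective by a constant over $M$. Regularity of the perturbed problem excludes one of the two properties. □

We say that a problem *reduces* to another, with value function $h'$, if there is an integer linear map $\Phi$ with two properties: $h'(\Phi y)\le h(y)$ for all real $y$, and each optimal integer vector of the second problem equals $\Phi y$ for an integer $y$ with $h(y)=h'(\Phi y)$. Then the optimal values agree and $\Phi L=L'$. Hence the first problem is regular if the second is.

The last lemma of this section is related to the classification of small lattice polytopes by Blanco and Santos [6]. We give a direct proof.

**Lemma 3.** *A wide three–dimensional lattice polytope $L$ without interior lattice points contains a wide lattice polygon.*

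*Proof.* Suppose not. Then no lattice polygon in $L$ has a lattice point in its relative interior. By Howe's theorem some edge of $L$ contains three consecutive lattice points, say $0,e,2e$ with $e=(0,0,1)$. Project along $e$. The image is a wide polygon $L'$ with the origin as a vertex. Every other vertex of $L'$ is a primitive vector, since otherwise a vertex of $L$ above it would span a wide triangle with $0$ and $2e$.

Take an edge of $L'$ that avoids the origin. In suitable coordinates its ends are $(0,1)$ and $(N,k)$, with $1\le k\le N$ and $\gcd(N,k)=1$. Suppose $k\ge2$ and write $N=\alpha k+\beta$ with $\alpha\ge1$ and $1\le\beta<k$. Then

$$(\alpha,1)=\tfrac\alpha N(N,k)+\tfrac\beta N(0,1),\qquad 2(\alpha+\beta)\le N+1,$$

where the inequality follows from $\beta-1\le\alpha(k-2)$.

Consider the tetrahedron spanned by $0$, $2e$, and vertices of $L$ above the two ends. Its fiber over $(\alpha,1)$ has endpoints in $\frac1N\mathbb Z$ and length $2(1-\frac{\alpha+\beta}N)\ge1-\frac1N$. So the fiber contains a lattice point. This point is interior to the tetrahedron or to one of its facets, a contradiction.

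Thus $k=1$, and every such edge has lattice distance one from the origin. Consequently $L'$ has no interior lattice point and is a double triangle. This contradicts the primitivity of its vertices. □

## 3. Single commodity – two facility problems

In this section there is one commodity, with supply $b>0$, and there are two facilities. After scaling, their capacities are coprime integers $c^1<c^2$. We call the pair $(c^1,c^2)$ *tame* if

* $c^1=1$ or $(c^2\bmod c^1)$ divides $c^1-1$, and
* it is not the case that $c^2=c^1+2\ge7$.

The first condition says that the Euclidean algorithm ends within three divisions. The smallest pairs that are not tame are $(5,7)$ and $(5,8)$.

**Theorem 1.**

*(a) If $(c^1,c^2)$ is not tame, there is an infinite arithmetic progression of supplies $b$ for which $\mathcal F_{SM}$ has infinite split rank on every cut with $|A^+|\ge2$ and $|A^-|\ge1$.*

*(b) If $(c^1,c^2)$ is tame, $\mathcal F_{SM}$ has finite split rank for every cut and every $b\ge4c^1c^2$.*

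*(c) If $A^-=\emptyset$, $\mathcal F_{SM}$ has finite split rank for every pair $(c^1,c^2)$ and every $b$.*

The proofs of (a) and (b) name the two capacities $c$ and $c'$, in an order to be chosen, and use the lattice

$$\Lambda=\{(\xi,\sigma)\in\mathbb Z^2:\ \sigma\equiv c'\xi \pmod c\},$$

which has determinant $c$.

### Infinite rank

*Proof of Theorem 1(a).* We choose the order of $c,c'$ and an integer $q$ below. Let $b$ be any positive integer with $b\equiv-c'q\pmod c$. Pick arcs $1,2\in A^+$ and $3\in A^-$, and let $s_a$ be the unused capacity of arc $a$.

Let $\mathcal E$ be defined by the following conditions: all other arcs have zero flow and capacity, arc 1 has only units of capacity $c'$, arc 2 has only units of capacity $c$, and $s_2=0$. Then $\mathcal F\cap\mathcal E$ is a face, so validity needs to be checked only at its mixed–integer points.

Let $u$ and $v$ count the units of capacity $c'$ on arcs 1 and 3. Let $z$ be the number of units of capacity $c$ on arc 2 minus the number on arc 3. Put

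$$\xi=u-v+q,\qquad \sigma=c'(u-v)+cz-b. \tag{2}$$

The map $(u,v,z)\mapsto(u,\xi,\sigma)$ is a bijection from $\mathbb Z^3$ to $\mathbb Z\times\Lambda$. The balance equation reads $\sigma=s_1-s_3$, and $s_1\le c'u$. Hence $s_3\ge\max\{0,-\sigma\}$, and $\sigma\le0$ if $u=0$.

Conversely, any finite set of real triples with $u,v\ge0$ and $\sigma\le c'u$ lifts to $P\cap\mathcal E$. Take $s_1=\max\{0,\sigma\}$ and $s_3=\max\{0,-\sigma\}$, and put the same large number of units of capacity $c$ on arc 3 in all of them. The $x$–parts depend affinely on the triples, and widths are preserved.

*Case 1: the Euclidean algorithm takes $n\ge4$ divisions.* Write $c^1/c^2=[0;a_1,\dots,a_n]$ with $m:=a_n\ge2$ and convergents $\alpha_k/\beta_k$. Then $c^1\beta_{n-1}-c^2\alpha_{n-1}=(-1)^{n-1}$. Set

$$(c,c',\ell,\delta)=\begin{cases}(c^2,c^1,\beta_{n-1},\beta_{n-2})& n\text{ even},\\ (c^1,c^2,\alpha_{n-1},\alpha_{n-2})& n\text{ odd}.\end{cases}$$

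Since $\beta_2\ge2$ and $\alpha_3\ge2$, in both cases

$$c=m\ell+\delta,\qquad 2\le\delta<\ell,\qquad c'\ell\equiv-1\pmod c .$$

Moreover $c'\ell+1\ne c$, because $\ell$ does not divide $\delta-1$. So $c'\ell+1\ge2c$, which gives $c'>2m$.

The vectors $(\delta,m)$ and $(\ell,-1)$ form a basis of $\Lambda$. Write $\xi=i\delta+j\ell$ and $\sigma=im-j$, and let $q=2\ell+\delta-2$. We claim that

$$u+s_3\ge j \tag{3}$$

is valid on the face. At a violating mixed–integer point we have $\min\{j,im\}\ge u+1$, so $i\ge1$. If $u=0$, then $j\ge im\ge2$ and $\xi\ge\delta+2\ell>q$. If $u\ge1$, then $\xi\ge\delta+(u+1)\ell>u+q$. Either way $v<0$, which proves the claim.

The lifts of the following points satisfy (3) at equality.

| $(u,i,j)$ | $(0,0,0)$ | $(1,2,1)$ | $(2,1,2)$ | $(0,0,2)$ |
|---|---|---|---|---|
| $v$ | $q$ | $\ell-\delta-1$ | $0$ | $\delta-2$ |
| $\sigma$ | $0$ | $2m-1$ | $m-2$ | $-2$ |

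The centroid of the first three points is integer, and so is the midpoint of the first and the fourth. An integer form with range at most one is therefore constant on all four, and their convex hull is wide.

*Case 2: $c'=2\ell-1$ and $c=2\ell+1$ with $\ell\ge3$.* Now $(1,-2)$ and $(\ell,1)$ form a basis of $\Lambda$. Write $\xi=i+j\ell$ and $\sigma=j-2i$, and let $q=2\ell-2$. We claim that

$$u+2s_3\ge i+j \tag{4}$$

is valid on the face. A violation gives $i+j\ge u+1$ and $i+j>2(2i-j)$. Hence $j>i$ and $j\ge1$. If $j=1$, then $i=u=0$ and $\sigma=1$, which is impossible. If $j\ge2$, then $\xi=(i+j)+j(\ell-1)>u+q$, so $v<0$.

The lifts of the following points satisfy (4) at equality.

| $(u,i,j)$ | $(0,0,0)$ | $(1,-1,2)$ | $(3,1,2)$ | $(0,1,1)$ |
|---|---|---|---|---|
| $v$ | $q$ | $0$ | $0$ | $\ell-3$ |
| $\sigma$ | $0$ | $4$ | $0$ | $-1$ |

The triangle of the first three points has $(1,0,1)$ in its relative interior. So an integer form with range at most one is a multiple of $u-i-j$, which equals $-2$ at the fourth point. Again the convex hull is wide.

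In both cases the midpoint of the second and fourth points has $0<\sigma\le c'u$, so it lifts with $s_3=0$. At this lift the left side of the inequality is $1/2$ and the right side is $3/2$. Lemma 1 completes the proof. □

*Example 1.* Let $c^1=5$, $c^2=7$, and $b=1$. On the face $x^2_1=x^1_2=0$, $f_2=7x^2_2$ of the three–arc polyhedron, inequality (4) becomes

$$2x^1_1+2x^2_2+9x^1_3+12x^2_3-2f_3\ \ge\ 2 .$$

No finite sequence of MIR steps derives it from the constraints of this face.

### Reduction to three integer variables

In each problem below, fixing $y$ leaves a linear program with one equation and with bounds on the variables. Dualizing the equation gives $h=\max_\mu h_\mu$, where $h_\mu(y)$ is affine in $y$ and concave in $\mu$. The maximizers form an interval. We call them the *multipliers* of $y$.

**Lemma 4.** *Let $F\subseteq L$ be a lattice polytope that has a lattice point in its relative interior or is a wide polygon. Then $h_\mu=\gamma$ on $F$ for some $\mu$. In particular, the problem is regular if $L$ is bounded and $\dim L\le2$.*

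*Proof.* If $\mu$ is a multiplier of a lattice point in the relative interior, then $h_\mu\le\gamma$ on $F$ with equality at that point. So equality holds on all of $F$. If $F$ is a double triangle, apply this to each edge. The multiplier intervals of the three vertices then meet pairwise, and hence have a common point. □

*Proof of Theorem 1(b) and (c).* Fix an objective $dx+ef$ with a finite minimum, so $d\ge0$. By Lemma 2 it suffices to show regularity.

Divide the flow on each arc between the two facilities. If $d^t_a=0$, drop $x^t_a$ together with the upper bound on its flow. Among these *free* flows keep only a cheapest outflow and a cheapest inflow. This is a reduction. Call the remaining pairs $i=(a,t)$ *types*, with variable $y_i$, flow $f_i$, capacity $c_i$, and fixed cost $d_i>0$. An optimal solution has $f_i>c_i(y_i-1)$, so we regard all but at most one of its units of type $i$ as full. Let $g_i$ be the cost of a full unit. The cost of type $i$ is

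$$g_i\,f_i/c_i+d_i\,(y_i-f_i/c_i). \tag{5}$$

We use induction on the number of types. A type used in no optimal solution can be deleted. Suppose type $i$ is used but has no full unit in any optimal solution. Then $0\le y_i\le1$ on $L$. If $y_i$ is not constant, then $w(L)=1$. If it is constant, then $f_i$ lies strictly between its bounds in all optimal solutions. These then share a multiplier, and $h=\gamma$ on $L$. So we may assume that *every type has a full unit in some optimal solution*.

Exchanging full units shows that two types with the same direction and capacity have the same $g_i$. By (5), merging the one with larger $d_i$ into the other is a reduction. We may therefore assume that there is at most one type for each direction and capacity. If $A^-=\emptyset$, then $L$ is bounded and $\dim L\le2$, and (c) follows from Lemma 4.

Now let $b\ge4c^1c^2$. Subtract a multiple of the balance equation from the objective so that the least cost per unit of flow, among full outflow units and the free outflow, is zero. Since the minimum is finite, all $g_i$ and both free flow costs are then nonnegative. So $h\ge0$, and we may assume $\gamma>0$. It follows that the free flows have positive costs and that some outflow type has $g_i=0$. Let $c$ be its capacity and $c'$ the other capacity. In an optimal solution the free outflow is less than $c$.

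Call a type *neutral* if $g_i=0$. We claim that either all types are neutral, or the neutral types are exactly those of capacity $c$.

* Suppose there is a neutral outflow type of capacity $c'$. In an optimal solution the two outflow types carry more than $3cc'$. So one of them has full units of total capacity $cc'$, which can be traded for the other type at no cost. Any full inflow unit can then be cancelled against a neutral outflow unit. Hence all types are neutral.
* Otherwise an optimal solution has fewer than $c$ full outflow units of capacity $c'$. It therefore has a full outflow unit of capacity $c$, and by cancellation an inflow type of capacity $c$ is neutral. Suppose an inflow type of capacity $c'$ is neutral too. Then a full outflow unit of capacity $c'$ could be replaced by $c-1$ inflow units of capacity $c'$ and $c'$ outflow units of capacity $c$, lowering the cost. So there is no outflow type of capacity $c'$, and all types are neutral.

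This proves the claim. Let $\sigma$ be the installed outflow capacity minus the installed inflow capacity minus $b$. By (5), a neutral type costs $d_i/c_i$ per unit of unused capacity. Let $\nu_0$ be the least of these rates for neutral outflow types and the cost of the free inflow. Let $\kappa_0$ be the least of these rates for neutral inflow types and the cost of the free outflow. Both are positive. We allow $\kappa_0=\infty$, meaning that the corresponding variable is absent.

Suppose all types are neutral. Then $h\ge\nu_0\sigma$ for $\sigma\ge0$, and $h\ge\kappa_0|\sigma|$ for $\sigma<0$. Let $G$ be the greatest common divisor of the capacities of the types. Since $b\ge4cc'$, each of the two multiples of $G$ adjacent to $b$ is the net capacity of an integer vector that uses every type. The bound is attained at such a vector. So every optimal solution has one of these two net capacities. If both occur, then $w(L)=1$. If only one occurs, the bound gives $h=\gamma$ on $L$.

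In the remaining case let $u$ and $v$ count the outflow and inflow units of capacity $c'$, and let $z$ be the net number of units of capacity $c$. Consider

$$\begin{aligned}\min\ \ &gu+g'v+\nu s+\kappa s'+\nu_0r+\kappa_0r'\\ \text{s.t.}\ \ &s-s'+r-r'=\sigma=c'(u-v)+cz-b,\\ &0\le s\le c'u,\quad 0\le s'\le c'v,\quad r,r'\ge0,\quad u,v\in\mathbb Z_+,\quad z\in\mathbb Z.\end{aligned} \tag{6}$$

Here $s,s'$ are the unused capacities of the two types of capacity $c'$. Their full units cost $g,g'>0$, and their empty units cost $g+\nu c'>0$ and $g'+\kappa c'>0$.

Problem (6) is a relaxation of ours. Its optimal solutions have $u\le c$ and $r,r'<c$, since otherwise a change of $z$ allows a cheaper solution. Hence $cz\ge b-cc'-c>0$. Such a solution is realized at the same cost in our problem: use one inflow unit of capacity $c$ if that type exists, and accordingly $z+1$ or $z$ outflow units. So our problem reduces to (6).

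The optimal set of (6) is bounded. If one of the types of capacity $c'$ is absent, Lemma 4 applies. Otherwise Proposition 1 below completes the proof. □

### The three variable problem

**Proposition 1.** *If $\{c,c'\}$ is a tame pair, then (6) is regular whenever it is feasible, for all rational $b$ and $\nu_0,\kappa_0\in(0,\infty]$.*

*Proof.* Suppose not. By Lemma 4, $L$ is wide, three–dimensional, and has no interior lattice point. By Lemma 3 it contains a wide polygon $F$. In steps (i)–(v) we determine the shape of $F$. Tameness is used only in (vi) and (vii).

**(i)** Every optimal solution has $s,s'<c'$, since otherwise an empty unit can be dropped. So in a basic optimal solution for fixed optimal $(u,v,z)$, at most one of $s,s',r,r'$ is positive. A full outflow unit and a full inflow unit can be cancelled, saving $g+g'$. Therefore an optimal solution with $u,v\ge1$ has

$$u=1,\ s>0\qquad\text{or}\qquad v=1,\ s'>0. \tag{7}$$

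**(ii)** By Lemma 4 there is a $\mu\in[-\kappa_0,\nu_0]$ such that

$$h_\mu=gu+g'v+\mu\sigma-c'u(\mu-\nu)^+-c'v(-\mu-\kappa)^+$$

equals $\gamma$ on $F$. This function is not constant on the plane $v=0$, for that would require $\mu=0$ and $\min\{g,g+\nu c'\}=0$. The same holds for the plane $u=0$. By (W), $F$ has a lattice point with $u,v\ge1$.

Problem (6) is symmetric under exchanging the two directions and negating $z$ and $b$. So by (7) we may assume that a basic optimal solution at this point has $u=1$ and $0<s=\sigma<c'$. Then $\mu=\nu$, and

$$\nu<\nu_0,\qquad \nu+\kappa>0,\qquad \nu+\kappa_0>0 .$$

Indeed, the weak inequalities follow from optimality. Equality in the first would allow moving $s$ to $r$, contrary to (7). Equality in another would allow raising $s$ to $c'$ together with $s'$ or $r'$.

Thus $h_\nu=gu+g'v+\nu\sigma$. Enlarge $F$ to the face $L\cap\{h_\nu=\gamma\}$, which is still a wide polygon. By complementary slackness $s'=r=r'=0$ at all its lattice points. So they satisfy

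$$0\le\sigma<c',\qquad u=0\Rightarrow\sigma=0,\qquad u\ge2\Rightarrow v=0. \tag{8}$$

**(iii)** Neither $u$ nor $v$ is constant on $F$. If $u\ge1$ on $F$, then (W) applied to $u-1$ and $v$ contradicts (8). So $F$ has a vertex $O$ with $u=\sigma=0$ and $v=q:=\gamma/g'$, and this is its only lattice point with $u=0$. Since $F$ is wide, it also has a lattice point with $u\ge2$. Hence $\gamma>g$.

Define $\xi$ by (2). Integer points correspond to $(u,\xi,\sigma)\in\mathbb Z\times\Lambda$, and

$$h_\nu-\gamma=(g+g')\big(u-\varphi(\xi,\sigma)\big),\qquad \varphi(\xi,\sigma)=\frac{g'\xi-\nu\sigma}{g+g'} .$$

An integer point with $u\ge1$, $v\ge0$, and $0\le\sigma\le c'$ is feasible at cost $h_\nu$. So it has $u\ge\varphi$, and it lies in $F$ exactly when $u=\varphi$. Taking $u=\max\{1,\xi-q\}$ gives

$$(\xi,\sigma)\in\Lambda,\quad 0\le\sigma\le c',\quad \varphi(\xi,\sigma)>1\quad\Longrightarrow\quad \xi\ge q+2. \tag{9}$$

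We identify points of $F$ with their coordinates $(\xi,\sigma)$, so that $O$ is the origin.

The other lattice points of $F$ have $v<q$, because their outflow units have positive cost. The point found in (ii) thus gives $q\ge2$. Also $q<c$, since otherwise $c$ inflow units could be removed at $O$. The point $(u,v,\sigma)=(c-q,0,0)$ is feasible, so a lattice point of $F$ with $v=0$ has $g(u-1)<\gamma\le g(c-q)$. Altogether,

$$2\le q<c,\qquad 2\le\xi\le c\ \text{ at all lattice points of }F\text{ other than }O. \tag{10}$$

**(iv)** We claim that $\nu>0$. Suppose $\nu\le0$. If $c'>c$, some solution with $(u,v)=(1,0)$ costs at most $g<\gamma$. So $c'<c$, and $(u,v)$ determines $\sigma$ at the lattice points of $F$.

Two such points with $v=0$ would differ in cost by at least $g+\nu c'>0$. For two such points with $u=1$, the one with larger $v$ has larger $\sigma$. Adding their difference to a lattice point of $F$ with $u\ge2$ gives a feasible solution of cost $\gamma$ with $u\ge2$, $v\ge1$, and $s'=0$, contrary to (7). So $F$ has at most three lattice points, which is impossible.

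**(v)** We claim that $F$ has two lattice points with $u=1$. Otherwise the point of (ii) is the only lattice point besides $O$ that is off the line $v=0$. Then $F$ is not a double triangle, so this point is interior, and $F$ is a triangle with apex $O$ and base on $v=0$. The interior point spans a unimodular triangle with two consecutive base points. So its lattice distance from the base is one, while that of $O$ is at least two. Since $\nu>0$, we have $u>2$ in the relative interior of the base. This gives $u>1$ at the interior point, a contradiction.

Let $W=(\xi_W,\sigma_W)$ generate $\Lambda\cap\{\varphi=0\}$, with both coordinates positive. The lattice points of $F$ with $u=1$ are $R,R+W,\dots$, where

$$0<\sigma_R<\sigma_W,\qquad \sigma_R+\sigma_W<c',\qquad \xi_R+\xi_W\le q+1. \tag{11}$$

Here $\sigma_R>0$ follows from (7), since $R$ has $v\ge1$.

Let $Z$ be the lattice point of $F$ with least $u\ge2$. The triangle $R,R+W,Z$ has no other lattice points, so it is unimodular and $u(Z)=2$. By (8), $Z-W\notin F$, so $\sigma_Z<\sigma_W$. Therefore

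$$Z\in\{2R,\ 2R-W\},\qquad \xi_Z=q+2. \tag{12}$$

**(vi)** *Suppose $c<c'$.* By tameness, $c'\equiv m\pmod c$ with $c=m\ell+1$ for positive integers $m,\ell$. Use the basis $(1,m),(\ell,-1)$ of $\Lambda$ and write $\xi=i+j\ell$, $\sigma=im-j$. Then $ic=\xi+\ell\sigma$, so $i\ge1$ at the lattice points of $F$ other than $O$.

Since $F$ is wide, one of its lattice points has $i\ge2$. By (10), any such point has $\sigma>m$. It has $u=1$, since otherwise lowering $u$ by one and $\sigma$ by $m$ reduces the cost. Raising $v$ by one and lowering $\sigma$ by $m$ shows that $g'\ge\nu m$. At $R$ we can lower $v$ by one and replace $\sigma$ by $\sigma+m$ or, if this exceeds $c'$, by $\sigma+m-c$. This shows that $g'\le\nu m$.

Hence $\varphi(1,m)=0$, and $\varphi=j/j_0$ for a positive integer $j_0$. In the coordinates $(i,j)$ we have $W=(1,0)$, $R=(1,j_0)$, and $Z=(1,2j_0)$. The point $(1,j_0+1)$ has $0\le\sigma<c'$ and $\varphi>1$. By (9) and (12), $j_0+1\ge2j_0$. So $\varphi=j$ and $q=2\ell-1$, and $\ell\ge2$ by (10).

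The point with $u=0$ and $(i,j)=(0,1)$ has $v=\ell-1\ge1$ and $\sigma=-1$. Its cost is at least $\gamma=g'(2\ell-1)$, so $\min\{\kappa,\kappa_0\}\ge g'\ell>\gamma/2$. Thus every optimal solution has $\sigma\ge-1$. If one had $j\ge u+2$, then $im=\sigma+j\ge1$ and $\xi\ge1+(u+2)\ell>u+q$, which means $v<0$. So $j\le u+1$ on $L$. Also $u\le j$ on $L$, because $h_\nu\le\gamma$. Hence $w(L)=1$, a contradiction.

**(vii)** *Suppose $c>c'$.* By (11), $c'\ge2$. By tameness, $c=\delta c'+m$ with $\delta\ge1$ and $m$ a positive divisor of $c'-1$. Put $\ell=1+\delta(c'-1)/m$, so that $c=m\ell+\delta$ and $\ell>\delta$. The vectors $E=(\delta,-m)$ and $D=(\ell,1)$ form a basis of $\Lambda$. For $(\xi,\sigma)=iE+jD$ we have

$$ic=\xi-\ell\sigma,\qquad jc=m\xi+\delta\sigma .$$

For $1\le\xi\le\delta$ we have $c'\le c'\xi<c$. Since $0<\sigma_W<c'$, it follows that $\xi_W>\delta$. The point $R+E$ therefore has $\xi\le q$ and $\varphi>1$, and (9) forces $\sigma_R<m$. Then $|\xi_R-\ell\sigma_R|<c$, so $R=j_0D$ with $1\le j_0<m$.

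Applying (9) to $(j_0+1)D$ gives $(j_0+1)\ell\ge q+2$. By (11), $\xi_W<\ell$. Thus $W=j_1D-i_1E$ with $i_1,j_1\ge1$, and $\sigma_W>m\ge2$. By (12),

$$(2j_0-1)\ell<q+2\le(j_0+1)\ell .$$

So $j_0=1$. Since $2R-W$ has $\sigma<0$, we get $R=D$, $Z=2D$, and $q=2\ell-2$.

The point $2D-E$ has $\xi\le q+1$ and $\sigma=m+2\le\sigma_R+\sigma_W<c'$. By (9), $\varphi(E)\ge1$. As $\varphi(W)=0$, we get $j_1\ge i_1$. Now

$$\ell>\xi_W=(j_1-i_1)\ell+i_1(\ell-\delta)$$

forces $j_1=i_1$. Hence $W=D-E$, $\varphi=i+j$, and $\ell-\delta=\xi_W>\delta$.

We can now list the values of $i$ on $F$. The point $R+2W$ has $\xi=3\ell-2\delta>q+1$. So the lattice points with $u\le1$ are $O$, $R$, and $R+W$, with $i=0,0,-1$. A lattice point with $u=i+j\ge2$ has $v=0$, that is,

$$i(\delta-1)+(j-2)(\ell-1)=0 .$$

If $i<0$, the left side is at least $-i(\ell-\delta)>0$. If $i>0$, then $\sigma\ge0$ gives $j\ge im\ge2$, which forces $\delta=1$ and $j=m=2$. In that case $c=c'+2$ and $c'>\sigma_R+\sigma_W=4$, so the pair is not tame. Therefore $i$ has range one on $F$, a contradiction. □

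*Remark 1. More facilities.* Further facilities can be fixed at zero in $\mathcal E$. So Theorem 1(a) holds, after scaling, for every set of capacities that contains two whose ratio is not that of a tame pair.

*Remark 2. Small supplies.* Theorem 1 leaves open the case of a tame pair with $A^-\ne\emptyset$ and $b<4c^1c^2$. There the reduction to three integer variables is not available.

## 4. Multicommodity – single facility problems

With one facility the capacities have no arithmetic structure. Infinite rank nevertheless occurs, now because a commodity can change its route only if the capacities of two arcs both permit it.

**Theorem 2.** *There is a polyhedron $\mathcal F_{MS}$ with 17 outflow arcs, no inflow arcs, and 28 commodities of positive supply that has infinite split rank. For every $k$ there is a polyhedron $\mathcal F_{MS}$ with no inflow arcs and positive supplies that is not obtained by finitely many $k$–closures, and hence not by finitely many rounds of $k$–branch split cuts.*

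*Proof.* Fix an integer $n\ge2$, and let $c=1$ and $\varepsilon=1/(8n^2)$. Take disjoint sets with $|I_1|=|J_2|=n$ and $|I_2|=|J_1|=2n$. Put $I=I_1\cup I_2$ and $J=J_1\cup J_2$. Consider the bipartite graph on $I\cup J$ with the $4n^2$ edges

$$\Gamma=(I_1\times J_1)\cup(I_2\times J_2).$$

Choose $2n$ vertices on each side, with $\alpha$ of them in $I_1$ and $\beta$ of them in $J_2$. The number of induced edges is

$$\alpha(2n-\beta)+(2n-\alpha)\beta=2n^2-2(n-\alpha)(n-\beta)\le2n^2. \tag{13}$$

The arcs of the cut are $A^+=I\cup J\cup B$, where $|B|=2n+1$. The commodities are as follows.

| commodity | supply | permitted arcs |
|---|---|---|
| one for each $ij\in\Gamma$ | $\varepsilon$ | $i$ and $j$ |
| one for each $j\in J$ | $2n-\varepsilon\deg(j)$ | $j$ and all of $B$ |
| one for each $a\in B$ | $1/(2n+1)$ | $a$ |
| one more | $2n-1/2$ | all of $I$ |

First pass to the face on which each commodity uses only its permitted arcs and all arcs of $J$ are saturated. On this face $x(I)\ge2n$ and $x_a\ge1$, $a\in B$, are valid. Setting these inequalities to equality gives a smaller face $\mathcal F\cap\mathcal E$. Let $\tau$ be the total flow of the edge commodities on $I$. We claim that

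$$\tau\le2n^2\varepsilon \tag{14}$$

is valid for it.

Take a mixed–integer point of the face and put $y_j=2n-x_j$ for $j\in J$. The commodities permitted on arc $j$ have total supply $2n$, and the arc is saturated. So $y_j\ge0$ is the amount of this supply routed elsewhere. The arcs of $B$ have room for $2n$ of it in total, and $\tau\le1/2$. By integrality $y(J)\le2n$. If commodity $ij$ uses arc $i$, then $x_i\ge1$ and $y_j\ge1$. At most $2n$ vertices on each side satisfy these conditions, so (13) gives (14).

Next let $x_I,y_J\ge0$ be real vectors with $x(I)=y(J)=2n$ and all $y_j\le2n-1$. Let $H\subseteq\Gamma$ be such that $x_i,y_j\ge1/2$ for all $ij\in H$. Then $P\cap\mathcal E$ has a point with these capacities and $\tau=\varepsilon|H|$. To construct it, route the commodities of $H$ on $I$ and the other edge commodities on $J$. Fill each arc $j$ with its own commodity, which is possible because $y_j\ge\varepsilon\deg_H(j)$. Send the remaining amount $2n-\varepsilon|H|$ to $B$. The last commodity fits on $I$, since $\varepsilon|H|\le1/2$.

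Writing $\chi$ for incidence vectors and $e_a$ for unit vectors, we apply this to

$$\begin{aligned}&x_I=\chi(I_1)+ne_i, &&y_J=\chi(J_1), &&H=I_1\times J_1 &&(i\in I),\\ &x_I=\chi(I_2), &&y_J=\chi(J_2)+ne_j, &&H=I_2\times J_2 &&(j\in J).\end{aligned}$$

These give mixed–integer points at which (14) is tight. Let $\Delta$ be the convex hull of their $x$–parts. The average of one capacity vector from each row has all $x_i,y_j\ge1/2$. It admits $H=\Gamma$, and the resulting point violates (14).

On $\Delta$ the quantities $x(I)$, $x(J)$, and $x_a$, $a\in B$, are constant. So an integer form that is not constant on $\Delta$ has different coefficients on two arcs $a,a'$, both in $I$ or both in $J$. Two of the listed vectors differ by $n(e_a-e_{a'})$. Hence $w(\Delta)\ge n$, and Lemma 1 applies whenever $n\ge2\omega_k$.

There are $8n+1$ arcs and $4n^2+5n+2$ commodities. Taking $n=2$ gives the first statement. □

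*Remark 3. Whole networks.* Suppose a network has a cut with data as in Theorem 1(a) or Theorem 2, and both sides of the cut are strongly connected. Give every arc inside the two sides the same large integer number of units. The finitely many points used in Lemma 1 then extend to flows in the whole network, and the width of $\Delta$ is unchanged. So the network design polyhedron itself has infinite split rank, even when the disjunctions may involve all of its arcs.

*Remark 4. Number of commodities.* By [2], infinite rank with a single facility requires at least two commodities. We have not determined the least number, which lies between 2 and 28.
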